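# Dimension limits for approximate selective inference via barrier penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate maximum likelihood method of Panigrahi and Taylor adjusts for selection by the randomized LASSO through a convex problem with a barrier penalty. We determine how many selected variables this device can handle. We consider Gaussian regression with known variance, $n$ observations, independent normalized Gaussian predictors, and randomization covariance proportional to the Gram matrix. For a selected set of size $d$, with $\sqrt n\le d=o(n)$, the published barrier gives a worst-case conditional bias of order $d/\sqrt n$ standard errors in a single coefficient. An explicit barrier of mean-field type lowers this to order $d^2/n^{3/2}$. Our main result is that no coordinatewise convex barrier attains a smaller order, even if every constraint has its own penalty, tuned to the design. Worst-case conditional coverage therefore tends to zero for the published barrier when $d\gg n^{1/2}$, and for every such barrier when $d\gg n^{3/4}$. For fixed barriers, we also construct examples in which unconditional coverage tends to zero.

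## 1 Introduction

Conditioning on the output of a randomized query removes selection bias and leaves more information for inference than data splitting. The price is an integral over the selection region, with one dimension for each selected variable. Panigrahi and Taylor (2023), hereafter PT, replace this integral by a convex optimization problem in which a barrier penalty represents the constraints. The solution yields an estimate, a standard error and a Wald interval.

PT prove that their estimate is consistent in fixed dimension, even after rare selection events, and they leave uniform coverage open. They also leave the choice of barrier largely free. One might hope that a good barrier would make the method reliable whenever the number of selected variables is small relative to the sample size. We show that a better barrier does enlarge the range of the method, and we find where the improvement must stop.

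**An informal overview of the results.** We study the LASSO with Gaussian randomization of covariance proportional to $X^\top X$, without a ridge term, and with known noise variance. The columns of $X$ are independent normalized Gaussian vectors. We condition on the selection of $d$ variables, where $\sqrt n\le d=o(n)$. As in PT's implementation, the penalty is a sum of convex functions, one for each sign constraint.

With one variable, exactly one barrier makes the estimate unbiased. We call it $b_*$. Any other fixed barrier makes errors of constant order on borderline variables. These errors reach a given coefficient through $d$ sample correlations of size $n^{-1/2}$, and they can add up to $d/\sqrt n$.

The barrier $b_*$ removes this effect, but it has a scale. The appropriate scale depends, by a relative amount $d/n$, on how many of the other constraints are binding. That number is governed by the unknown coefficients, so it cannot be built into the barrier. Theorem 3 turns this observation into a lower bound of order $d^2/n^{3/2}$ for all coordinatewise barriers.

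**Comparison with the published method.** Table 1 summarizes the conclusions in this setting. All standard errors are of constant order. The third column gives the range in which the pivot is uniformly close to a pivot from the univariate file drawer problem. That univariate pivot is itself only approximately Gaussian.

*Table 1: Worst-case conditional behavior for one coefficient.*

| Adjustment | Order of bias | Univariate behavior | Coverage tends to 0 |
|---|---|---|---|
| Published barrier | $d/\sqrt n$ | $d\ll n^{1/2}$ | $d\gg n^{1/2}$ |
| Barrier $b_*$ | $d^2/n^{3/2}$ | $d\ll n^{3/4}$ | $d\gg n^{3/4}$ |
| Any coordinatewise barrier | at least $d^2/n^{3/2}$ | – | $d\gg n^{3/4}$ |
| Exact conditional mean | $0$ | $d\ll n$ | – |

**Other related work.** Barrier approximations were developed for Bayesian inference by Panigrahi and Taylor (2018) and Panigrahi, Taylor and Weinstein (2021), and extended to the Group LASSO by Panigrahi, MacDonald and Kessler (2023). Panigrahi, Fry and Taylor (2024) report simulations in which PT's 90% intervals cover about 86% of the time. They and Liu (2023) propose exact alternatives. We know of no earlier dimension threshold for PT's estimate, and of no lower bound that holds over the choice of barrier.

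Our upper bound is a mean-field calculation. Its closest precedent is Proposition 2.4 of Lee, Deb and Mukherjee (2025), an error bound of the same form for posterior means. They assume compact support and a norm condition that Gaussian designs satisfy in dimension $o(n^{2/3})$. Log-concavity, used for mean-field approximation by Lacker, Mukherjee and Yeung (2024), lets us work with the spectral norm. The second-order term in Lemma A.1 is the reaction term of Thouless, Anderson and Palmer (1977). Qiu (2023) shows that naive mean field is inaccurate in proportional dimensions. These papers analyze a specified approximation, whereas our lower bound must handle $d$ arbitrary convex functions chosen with knowledge of the design.

Section 2 treats one variable. Section 3 gives the matching upper and lower bounds. Section 4 gives the unconditional examples, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

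## 2 Barrier Inference: A First Example

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|v|_H^2=v^\top Hv$. Scalar functions act on vectors coordinatewise. The noise level $\sigma>0$ is fixed, and $\nu=1+\sigma^2$. Positive constants $c,C$ depend only on $\sigma$, and also on $b$ in statements about one fixed barrier $b$.

### 2.1 Univariate estimate and pivot

Let $x\sim N(\vartheta,\sigma^2)$ and $O\mid x\sim N(x,1)$, and condition on $O>0$. Write $\mathbb E_\vartheta$ and $\mathbb P_\vartheta$ for the conditional law.

A *barrier* is a convex $C^2$ function $b$ on $(0,\infty)$ with $b'(0+)=-\infty$ and $b'(\infty)=0$. We identify barriers that differ by a constant. Put
$$\psi_b(x)=\operatorname*{argmin}_{o>0}\ \tfrac12(o-x)^2+b(o).$$
This is the inverse of $o\mapsto o+b'(o)$. Hence $0<\psi_b'\le1$, $\psi_b(x)\to0$ as $x\to-\infty$, and $\psi_b(x)-x\to0$ as $x\to\infty$. PT's estimating equations give the estimate and pivot
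$$\widehat\vartheta=x+\sigma^2\{x-\psi_b(x)\},\qquad T=\frac{\widehat\vartheta-\vartheta}{\{\sigma^2\nu-\sigma^4\psi_b'(x)\}^{1/2}}.$$
The worst-case coverage at critical value $z$ is $\operatorname{cov}_b(z)=\inf_\vartheta\mathbb P_\vartheta(|T|\le z)$.

### 2.2 The unbiased barrier

Let
$$m(x)=\mathbb E[O\mid x]=x+\phi(x)/\Phi(x).$$
Sampford (1953) shows that $0<m'<1$ and $m''>0$. Therefore
$$b_*'(o)=m^{-1}(o)-o$$
defines a barrier with $\psi_{b_*}=m$. Writing a conditional mean as a penalized least squares solution in this way follows Gribonval (2011).

The bias of $\widehat\vartheta$ is $\sigma^2\gamma_b(\vartheta)$, where $\gamma_b(\vartheta)=\mathbb E_\vartheta[m(x)-\psi_b(x)]$. Thus $b_*$ recovers a Rao–Blackwellized unbiased estimate of the kind studied by Cohen and Sackrowitz (1989) and Tian and Taylor (2018). We measure the distance of $b$ from $b_*$ by the finite quantities
$$N(b)=\max_{|\vartheta|\le1}|\gamma_b(\vartheta)|,\qquad \kappa_b=\sup_x|\psi_b(x)-m(x)|.$$

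**Proposition 2.1.**

(i) *Every barrier satisfies $0<\psi_b(0)\le N(b)+C$, with $C$ depending only on $\sigma$.*

(ii) *If $N(b_i)\to0$, then $\mathbb E_0\{\psi_{b_i}(x)-m(x)\}^2\to0$. In particular, $N(b)>0$ for $b\ne b_*$.*

(iii) *For every barrier and every $z>0$, $\operatorname{cov}_b(z)>0$.*

The published barrier is $b(o)=\log(1+1/o)$. It differs from $b_*$ because $\psi_b(x)-x$ decays only polynomially. Its function $\psi_b''=-\{b'''/(1+b'')^3\}\circ\psi_b$ is bounded. Both statements survive any fixed rescaling of $o$.

## 3 Barrier Inference Post the Randomized LASSO

### 3.1 Framework under linear regression

Let $y\sim N(X\beta,\sigma^2I_n)$, where $X\in\mathbb R^{n\times p}$ has full column rank and columns of unit norm. The query is
$$\operatorname*{minimize}_o\ \tfrac12|y-Xo|^2+\lambda\|o\|_1-\omega^\top o,\qquad \omega\sim N(0,X^\top X),\tag{1}$$
with $\omega$ independent of $y$. A fixed multiple of $X^\top X$ reduces to this case by a change of units. This is the form of randomization associated with data splitting (Panigrahi, Fry and Taylor, 2024, Section 3.3).

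Let $E$ be the active set, of size $d$. Change the signs of columns so that the active solution $O$ is positive, and write
$$G=X_E^\top X_E=I+\Delta,\qquad \rho=\|\Delta\|.$$
The matrix $\Delta$ has zero diagonal, and $\Delta_j$ denotes its $j$th column. The target is $\beta^E=G^{-1}X_E^\top X\beta$. We shift the least squares estimate and the target by the same known vector:
$$x=G^{-1}(X_E^\top y-\lambda\mathbf 1),\qquad \theta=\beta^E-\lambda G^{-1}\mathbf 1.$$
The active K.K.T. equations become $\omega_E=G(O-x)$.

Following PT, condition on the subgradient of the penalty and on $X^\top(y-X_EG^{-1}X_E^\top y)$. In their notation, $\bar\Sigma=G^{-1}$, $\Sigma=\sigma^2G^{-1}$, $A=J=I$ and $k=0$. The conditional density of $(x,O)$ is proportional to
$$\exp\Big\{-\frac{|x-\theta|_G^2}{2\sigma^2}-\frac{|o-x|_G^2}{2}\Big\}\,1(o>0).\tag{2}$$
We call this law $\mathbb M(G,\theta)$, and use the same notation with any positive definite matrix in place of $G$.

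For barriers $b_1,\dots,b_d$, put $\mathcal B(o)=\sum_kb_k(o_k)$ and
$$o^*=o_G^*(x)=\operatorname*{argmin}_{o>0}\ \tfrac12|o-x|_G^2+\mathcal B(o).$$
PT's Algorithm 1 returns
$$\widehat\theta=x+\sigma^2(x-o^*),\qquad \widehat I^{-1}=\sigma^2\nu G^{-1}-\sigma^4\{G+\nabla^2\mathcal B(o^*)\}^{-1}.\tag{3}$$
Its $j$th interval covers when $|T_j|\le z$, where $T_j=(\widehat\theta_j-\theta_j)/(\widehat I^{-1})_{jj}^{1/2}$. If $\rho\le1/2$, then $2\sigma^2/3\le(\widehat I^{-1})_{jj}\le2\sigma^2\nu$ for all barriers.

### 3.2 Uniform guarantees

The first result holds for every design with $\rho\le1/2$ and every parameter.

**Theorem 1.** *Suppose $\rho\le1/2$, and let all coordinates use one barrier $b$. For every $\theta$ and $j$,*
$$|\mathbb E\widehat\theta_j-\theta_j|\le C(\kappa_b+\rho^2)(1+\rho\sqrt d).\tag{4}$$
*Suppose also that $\psi_b'$ is Lipschitz, as it is for $b_*$ and the published barrier. Then there are random variables $\vartheta_j,T_j^0$ such that, given $\vartheta_j$, $T_j^0$ has the law of the univariate pivot at parameter $\vartheta_j$, and*
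$$\mathbb E|T_j-T_j^0|\le C\tau,\qquad \frac1d\sum_j\mathbb E|T_j-T_j^0|\le C\rho,\tag{5}$$
*where $\tau=\rho+\rho\sqrt d\,(\kappa_b+\rho^2)$. In particular, for $0<h<z$,*
$$\inf_\theta\mathbb P(|T_j|\le z)\ge\operatorname{cov}_b(z-h)-C\tau/h.$$

We call $X$ a *Gaussian design* if its columns are independent and uniform on the unit sphere. For a fixed $E$ with $d\to\infty$ and $d=o(n)$, we have $\rho\le C\sqrt{d/n}$ with probability tending to one. Thus $\tau\to0$ for the published barrier when $d=o(n^{1/2})$. Since $\kappa_{b_*}=0$, the same holds for $b_*$ when $d=o(n^{3/4})$.

**Remark 1.** The second bound in (5) tends to zero throughout $d=o(n)$. The failures below therefore concern a vanishing fraction of the coefficients at any one parameter value. Coverage averaged over the selected set would not reveal them.

### 3.3 Lower bounds

Define the worst-case bias in the first selected coefficient by
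$$\operatorname{Bias}(b_1,\dots,b_d)=\sup_{\theta\in\mathbb R^d}|\mathbb E\widehat\theta_1-\theta_1|.$$
In this subsection $X$ is a Gaussian design. The set $E$ and the signs on which we condition are specified independently of $X$, and $\sqrt n\le d=o(n)$.

**Theorem 2.** *Fix a barrier $b\ne b_*$. With probability tending to one over $X$,*
$$c\,\frac d{\sqrt n}\le\operatorname{Bias}(b,\dots,b)\le C\,\frac d{\sqrt n}.$$

The next theorem is our main result.

**Theorem 3.** *There are constants $c,C>0$, depending only on $\sigma$, such that with probability tending to one over $X$,*
$$c\,\frac{d^2}{n^{3/2}}\le\inf_{b_1,\dots,b_d}\operatorname{Bias}(b_1,\dots,b_d)\le\operatorname{Bias}(b_*,\dots,b_*)\le C\,\frac{d^2}{n^{3/2}}.$$

The infimum is taken after $X$ is drawn. The barriers may therefore depend on $n$, $X$, $\lambda$ and all the conditioning information, though not on $x$ or $\theta$. No common bound on their derivatives is assumed.

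**Corollary 3.1.** *With probability tending to one over $X$, every choice of barriers admits a $\theta$ for which*
$$\mathbb P\big(|\widehat\theta_1-\theta_1|\le c\,d^2/n^{3/2}\big)\le Cn^3/d^4.$$
*Hence, at any fixed critical value, worst-case conditional coverage tends to zero uniformly over barriers if $d/n^{3/4}\to\infty$. For a fixed common barrier $b\ne b_*$, it tends to zero if $d/\sqrt n\to\infty$.*

A different standard error cannot repair this at bounded length. A valid interval centered at $\widehat\theta_1$ needs worst-case length of order at least $d^2/n^{3/2}$, whereas data splitting gives exact intervals of bounded length.

**Remark 2.** Replace $o^*$ by the integral $\bar o=\mathbb E[O\mid x]$, and use the variance estimate $\sigma^2\nu-\sigma^4m'\{x_j+\Delta_j^\top(x-\bar o)\}$. The estimate is then unbiased, and (5) holds with $\tau=\rho$ and the univariate pivot for $b_*$. The restriction to $d=o(n^{3/4})$ is thus a cost of replacing integration by barrier optimization.

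## 4 Barrier Inference under Typical Selection

The parameters used to prove Theorem 3 make the selection event rare. Such events fall within PT's global consistency guarantee, but one may ask whether the thresholds matter for typical data. For fixed barriers they do. In this section, probabilities are over $(X,y,\omega)$ without conditioning, and $\beta$ is chosen as a function of the design.

**Theorem 4.** *Let $X$ be a Gaussian design, and run (1) with $\lambda\to\infty$ and $\lambda^2p=o(n)$. Use one fixed barrier $b$. Assume that either $b\ne b_*$ and $p/\sqrt n\to\infty$, or $b=b_*$ and $p/n^{3/4}\to\infty$. There is a constant $\vartheta\in[-1,1]$ such that, under*
$$\beta_1=\lambda+\sqrt p,\qquad\beta_k=(\lambda+\vartheta)\operatorname{sign}(X_1^\top X_k)\quad(k\ge2),$$
*variable 1 is selected with probability tending to one, and $|T_1|\to\infty$ in probability.*

The last example uses the isotropic randomization, ridge term and barrier of PT's simulations. Here the adjustment invalidates an interval that needed no adjustment.

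**Proposition 4.1.** *Let $X$ be a Gaussian design with $p=o(n)$ and $p/(\sqrt n\log^2n)\to\infty$. Add $\epsilon|o|^2/2$ to (1), with $\epsilon=n^{-1/2}$, and draw $\omega\sim N(0,\eta^2I_p)$ for fixed $\eta>0$. Apply PT's Algorithm 1 with known $\sigma$ and $b(o)=\log(1+1/o)$. For any $\lambda>0$ there is a $\beta$ for which all variables are selected with probability tending to one and $|T_1|\to\infty$ in probability. The unadjusted interval has asymptotically nominal coverage, while the adjusted interval has coverage tending to zero.*

## 5 Discussion

In the setting of Section 3, changing one scalar function in PT's algorithm raises its dimension threshold from $n^{1/2}$ to $n^{3/4}$. No coordinatewise convex barrier raises it further. Below the thresholds we obtain the coverage of the univariate procedure, which need not be exactly nominal.

Theorem 3 does not cover penalties that couple the constraints, or penalties that adapt to $x$. Lemma A.1 identifies the leading term that such a penalty would have to reproduce. We have not determined whether arbitrary design-tuned barriers must also fail unconditionally, or whether Theorem 3 extends to isotropic randomization.

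## Appendix A. Proofs of the upper bounds

We use two standard inequalities. Let $\mu,\mu'$ have smooth densities $e^{-U},e^{-U'}$ on the same open convex set, with $\nabla^2U\succeq c_0I$. Then
$$\operatorname{Var}_\mu f\le c_0^{-1}\mathbb E_\mu|\nabla f|^2,\qquad W_2(\mu,\mu')^2\le c_0^{-2}\mathbb E_{\mu'}|\nabla U-\nabla U'|^2.\tag{6}$$
The first is due to Brascamp and Lieb (1976). The second, for the quadratic Wasserstein distance, combines the transportation and logarithmic Sobolev inequalities (Bobkov and Ledoux, 2000).

Applying the first inequality to a centered linear function and then to its square bounds the fourth central moment. In particular $m''$ and $m'''$, the third and fourth cumulants of a truncated $N(x,1)$ variable, are bounded.

Let $\|H-I\|\le1/2$. The potential of $\mathbb M(H,\theta)$ has Hessian at least $cI$, so (6) applies to it. Under this law,
$$Z=\nu x-\sigma^2O-\theta\sim N(0,\nu\sigma^2H^{-1})\quad\text{is independent of }O,\tag{7}$$
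and $O$ is $N(\theta,\nu H^{-1})$ truncated to the positive orthant. Indeed, $Z$ and $O$ are uncorrelated Gaussian vectors before truncation, and truncation involves only $O$. This is the splitting decomposition used by Rasines and Young (2023). It gives
$$\widehat\theta-\theta=Z+\sigma^2(O-o^*).\tag{8}$$

Finally, let $o=o_H^*(x)$ and $o'=o_{H'}^*(x')$. Stationarity and monotonicity of $\nabla\mathcal B$ give $(o-o')^\top\{H(o-x)-H'(o'-x')\}\le0$. Consequently
$$|o-o'|\le3|x-x'|+2\|H-H'\|\,|o'-x'|.\tag{9}$$
Write $\psi(x)=o_I^*(x)=(\psi_{b_k}(x_k))_k$. Taking $H'=I$ and $x'=x$ yields
$$|o_H^*(x)-x|\le2|\psi(x)-x|\le2(|\psi(0)|+|x|).\tag{10}$$

*Proof of Proposition 2.1.* Since $\psi_b$ is 1-Lipschitz, $\psi_b(0)\le\mathbb E_0m(x)+N(b)+\mathbb E_0|x|$. This proves (i).

For (ii), part (i) and the Arzelà–Ascoli theorem show that every subsequence of $\psi_{b_i}$ has a further subsequence converging locally uniformly. These functions are dominated by $C+|x|$, so the limit $\psi$ satisfies $\mathbb E_\vartheta[m(x)-\psi(x)]=0$ for $|\vartheta|\le1$. Completeness of this exponential family and continuity give $\psi=m$. Dominated convergence proves the claim.

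For (iii), the density $e^{-U}$ of $x$ satisfies $\sigma^2U'(x)=\nu x-\sigma^2m(x)-\vartheta$ and $1\le\sigma^2U''\le\nu$. It is therefore at least $c\exp\{-\nu(x-x_0)^2/(2\sigma^2)\}$, where $x_0$ is its mode. The numerator of $T$ has slope in $[1,\nu]$ and absolute value at most $\sigma^2\kappa_b$ at $x_0$. Its zero is thus within $\sigma^2\kappa_b$ of $x_0$. The denominator is at least $\sigma$, so $|T|\le z$ within distance $z\sigma/\nu$ of that zero. The probability of this interval is bounded below uniformly in $\vartheta$. ∎

For the next lemma, fix $x$ and set
$$\bar o=\mathbb E[O\mid x],\quad u=x+\Delta(x-O),\quad\bar u=x+\Delta(x-\bar o),\quad u^*=x+\Delta(x-o^*).$$

**Lemma A.1.** *Let $\rho\le1/2$ and $e=\bar o-m(\bar u)$. Uniformly in $x$ and $k$,*
$$0\le e_k\le C\rho^2,\qquad \Big|e_k-\tfrac12m''(\bar u_k)\sum_l\Delta_{kl}^2m'(\bar u_l)\Big|\le C\rho^3.\tag{11}$$
*For a common barrier $b$, put $r=(m-\psi_b)(\bar u)+e$. Then*
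$$\bar o-o^*=r+\psi_b(\bar u)-\psi_b(u^*),\qquad|\bar o-o^*|\le2|r|,\qquad|\bar o-o^*-r|\le2\rho|r|.\tag{12}$$

*Proof.* All moments here are conditional on $x$. Given $O_{-k}$, the variable $O_k$ is $N(u_k,1)$ truncated to $(0,\infty)$. Hence $\bar o_k=\mathbb E\,m(u_k)$. Since $|\Delta_k|\le\rho$, (6) gives $\mathbb E|u_k-\bar u_k|^i\le C\rho^i$ for $i\le4$. Jensen's inequality and Taylor's theorem give the first part of (11), and
$$|e_k-\tfrac12m''(\bar u_k)\operatorname{Var}(\Delta_k^\top O)|\le C\rho^3.$$

The variable $O_l-m(u_l)$ is orthogonal to functions of $O_{-l}$ and has conditional variance $m'(u_l)$. For any vector $v$, therefore,
$$\operatorname{Var}(v^\top O)=\sum_lv_l^2\,\mathbb E\,m'(u_l)+\operatorname{Cov}\{v^\top m(u),v^\top O\}.$$
As a function of $O$, $v^\top m(u)$ is $\rho|v|$-Lipschitz, so (6) bounds the absolute covariance by $2\rho|v|^2$. Also $|\mathbb E\,m'(u_l)-m'(\bar u_l)|\le C\rho$. Taking $v=\Delta_k$ completes (11).

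Stationarity gives $o^*=\psi_b(u^*)$, and hence the identity in (12). The two inequalities follow from $|\psi_b(\bar u)-\psi_b(u^*)|\le|\Delta(\bar o-o^*)|\le\rho|\bar o-o^*|$. ∎

*Proof of Theorem 1 and Remark 2.* Each $|r_k|$ is at most $\kappa_b+C\rho^2$. By (12), $|\bar o_j-o_j^*|\le|r_j|+2\rho|r|$. Together with (8), this proves (4).

We next condition on $O_{-j}$, as in Panigrahi, Fry and Taylor (2024). Put $\vartheta_j=(G\theta)_j-\Delta_j^\top O$, a function of $O_{-j}$. By (7),
$$\nu u_j=\vartheta_j+(GZ)_j+\sigma^2O_j.$$
Given $O_{-j}$, the variable $O_j$ is a truncated $N(\vartheta_j,\nu)$, and $(GZ)_j$ is an independent $N(0,\nu\sigma^2)$. Thus $(u_j,O_j)$ has exactly the univariate law $\mathbb M(1,\vartheta_j)$. Its pivot is
$$T_j^0=\frac{(GZ)_j+\sigma^2\{O_j-\psi_b(u_j)\}}{\{\sigma^2\nu-\sigma^4\psi_b'(u_j)\}^{1/2}}.$$
The numerator has bounded second moment, since $\mathbb E\{O_j-m(u_j)\}^2\le1$. It differs from the numerator of $T_j$ by at most $|\Delta_j^\top Z|+\sigma^2|u_j-u_j^*|$.

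With $\Lambda=\nabla^2\mathcal B(o^*)$, we have $\|(G+\Lambda)^{-1}-(I+\Lambda)^{-1}\|\le2\rho$ and $(1+\Lambda_{jj})^{-1}=\psi_b'(u_j^*)$. The two denominators are therefore within $C(\rho+|u_j-u_j^*|)$ of each other, and both are bounded below. Cauchy–Schwarz and $\mathbb E(u_j-\bar u_j)^2\le2\rho^2$ give
$$\mathbb E|T_j-T_j^0|\le C\rho+C\{\mathbb E(\bar u_j-u_j^*)^2\}^{1/2}.$$
Both bounds in (5) follow from $|\bar u-u^*|\le2\rho|r|\le C\rho\sqrt d\,(\kappa_b+\rho^2)$. Markov's inequality gives the coverage bound.

For Remark 2, unbiasedness follows from (8) with $\bar o$ in place of $o^*$. The comparison above applies with $\bar u_j$ in place of $u_j^*$, because $|\bar o_j-m(\bar u_j)|\le C\rho^2$. ∎

## Appendix B. Proofs of the lower bounds

For a set $A$ of $a$ coordinates, with their barriers $b_k$, define
$$g(H,\vartheta)=\mathbb E[O-o_H^*(x)],\qquad(x,O)\sim\mathbb M(H,\vartheta),\quad\vartheta\in\mathbb R^A.$$
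Thus $g(I,\vartheta)_k=\gamma_{b_k}(\vartheta_k)$.

Lemma B.1 shows that the same barriers must make $g$ small for several matrices $H$. Lemma B.2 controls perturbations of $H$. Lemma B.3 shows that rescaling $H$ changes $g$ by a definite amount, whichever nearly unbiased barriers are used. Lemma B.4 finds two nearly proportional matrices within a Gaussian design.

**Lemma B.1.** *Let $\rho\le1/2$, and let $A,F$ be disjoint subsets of $\{1,\dots,d\}$ with $1\in F$. Put $H=G_{AA}-G_{AF}G_{FF}^{-1}G_{FA}$, and let $w^\top$ be the row of $G_{FF}^{-1}G_{FA}$ indexed by 1. For every $\vartheta\in\mathbb R^A$,*
$$\sigma^2|w^\top g(H,\vartheta)|\le\operatorname{Bias}(b_1,\dots,b_d).$$

*Proof.* Let $K=A\cup F$, let $P$ be its complement, and extend $\vartheta$ by zeros to $\theta^0\in\mathbb R^d$. With $\mathbf 1_F,\mathbf 1_P$ denoting indicator vectors, take
$$\theta=\theta^0+t\mathbf 1_F-tG^{-1}\mathbf 1_P,\qquad t\to\infty.$$
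The vector $O'=O-t\mathbf 1_F$ has density proportional to
$$\exp\{-|o-\theta^0|_G^2/(2\nu)-t\mathbf 1_P^\top o/\nu\}$$
on $\{o_A>0,\ o_P>0,\ o_F>-t\}$. Substitute $o_P=v/t$ and apply dominated convergence. Then $O'$ converges in distribution, with bounded second moments, to a vector $O^\infty$. Here $O_P^\infty=0$, and $O_K^\infty$ is $N(\theta_K^0,\nu G_{KK}^{-1})$ truncated only in the coordinates $A$.

Put $x'=(\theta^0+Z+\sigma^2O')/\nu$ and $q=o^*-t\mathbf 1_F$. By (7), $x=x'+t\mathbf 1_F-(t/\nu)G^{-1}\mathbf 1_P$. Stationarity becomes
$$q_k=\psi_k^t\{(Gx'-\Delta q)_k\},\qquad
\psi_k^t(v)=\begin{cases}\psi_{b_k}(v),&k\in A,\\ \psi_{b_k}(v+t)-t,&k\in F,\\ \psi_{b_k}(v-t/\nu),&k\in P.\end{cases}$$
These maps are contractions in $q$ with constant $1/2$. As $t\to\infty$, $\psi_k^t$ tends to the identity for $k\in F$ and to zero for $k\in P$. The fixed points therefore converge. They are uniformly Lipschitz in $x'$, so the convergence is locally uniform with uniformly linear growth. Hence $\mathbb E[O-o^*]\to\mathbb E[O^\infty-q^\infty]$, where $q^\infty$ is the limiting fixed point at $x'=(\theta^0+Z+\sigma^2O^\infty)/\nu$.

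For this $x'$, set $\tilde x=G_{KK}^{-1}(Gx')_K$. The limiting equations give $q_P^\infty=0$ and
$$q_F^\infty-\tilde x_F=-G_{FF}^{-1}G_{FA}(q_A^\infty-\tilde x_A),\qquad q_A^\infty=o_H^*(\tilde x_A).$$
Moreover, $\nu\tilde x=\theta_K^0+\tilde Z+\sigma^2O_K^\infty$, where $\tilde Z\sim N(0,\nu\sigma^2G_{KK}^{-1})$ is independent of $O^\infty$. So $(\tilde x,O_K^\infty)$ has density (2) with matrix $G_{KK}$, parameter $\theta_K^0$ and constraints only on $A$. Integrating out $F$ shows that $(\tilde x_A,O_A^\infty)\sim\mathbb M(H,\vartheta)$, and Gaussian regression gives
$$\mathbb E[O_F^\infty-\tilde x_F\mid\tilde x,O_A^\infty]=-G_{FF}^{-1}G_{FA}(O_A^\infty-\tilde x_A).$$
Subtracting, $\mathbb E[O_1^\infty-q_1^\infty]=-w^\top g(H,\vartheta)$. The result follows from (8). ∎

**Lemma B.2.** *Let $\|H-I\|,\|H'-I\|\le1/2$ and $\vartheta\in[-1,1]^A$. Under $\mathbb M(H,\vartheta)$ we have $\mathbb E(|x|^2+|O|^2)\le Ca$. Furthermore,*
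$$W_2\{\mathbb M(H,\vartheta),\mathbb M(H',\vartheta)\}\le C\|H-H'\|\sqrt a,$$
$$|g(H,\vartheta)-g(H',\vartheta)|\le C\|H-H'\|\{1+\max_{k\in A}N(b_k)\}\sqrt a.$$

*Proof.* The gradients of the two potentials differ by at most $C\|H-H'\|(|x|+|o|+\sqrt a)$. The law $\mathbb M(I,\vartheta)$ is a product with bounded coordinate second moments. Applying (6) with $H'=I$ proves the moment bound. Applying it again for general $H'$ proves the Wasserstein bound. For the last assertion, couple the laws optimally and use (9), (10) and Proposition 2.1(i). ∎

Let $M=\mathbb E_0m''(x)>0$, computed in the univariate model.

**Lemma B.3.** *Consider any sequence of problems, of arbitrary dimensions $a$, with $\|H-I\|\to0$ and $\max_{k\in A}N(b_k)\to0$. If $s_0<1$ and $s_0\to1$, then*
$$\left\|\frac{s_0\,g(s_0^2H,0)-g(H,0)}{\log(1/s_0)}-M\mathbf 1\right\|_1=o(a).$$

*Proof.* Let $(x,O)\sim\mathbb M(H,0)$ and $s\in[s_0,1]$. All estimates below are uniform in $s$. Since $(x,O)/s\sim\mathbb M(s^2H,0)$,
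$$s\,g(s^2H,0)=\mathbb E[O-q_s(x)],\qquad q_s(x)=s\,o^*_{s^2H}(x/s).\tag{13}$$
The vector $q_s$ solves $H(q_s-x)+s^{-1}\nabla\mathcal B(q_s/s)=0$. Put $\Lambda=s^{-2}\nabla^2\mathcal B(q_s/s)$, a nonnegative diagonal matrix. Implicit differentiation gives
$$J:=\frac{\partial q_s}{\partial x}=(H+\Lambda)^{-1}H,\qquad s\,\partial_sq_s=q_s+J(x-2q_s).\tag{14}$$
With $D=(I+\Lambda)^{-1}$, we have $J-D=(H+\Lambda)^{-1}(H-I)(I-D)$. Thus $\|J\|\le3$ and $\|J-\operatorname{diag}J\|\le4\|H-I\|$, regardless of the size of $\Lambda$.

Put $R(x)=q_s(x)-m(x)$. By (9) and Proposition 2.1(i),
$$|q_s(x)-\psi(x)|\le o(1)(|x|+\sqrt a).$$
Proposition 2.1(ii) gives $\mathbb E|\psi(x)-m(x)|^2=o(a)$ under $\mathbb M(I,0)$. Since $\psi-m$ is 1-Lipschitz, Lemma B.2 transfers this estimate to $\mathbb M(H,0)$. Therefore
$$\mathbb E|R|^2=o(a).\tag{15}$$

Let $f(v)=v-2m(v)$, so that $|f'|\le1$. Differentiating $m'(v)=1-m(v)\{m(v)-v\}$ gives $m''=m+m'f$. Substitute $q_s=m+R$ and $J_{kk}=m'(x_k)+\partial_kR_k$ in (14). We obtain
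$$(s\,\partial_sq_s)_k=m''(x_k)+f(x_k)\,\partial_kR_k+\tilde R_k,\qquad\mathbb E|\tilde R|^2=o(a).\tag{16}$$

The derivatives $\partial_kR_k$ need not be small, so we integrate by parts. The marginal density $e^{-U}$ of $x$ is positive on $\mathbb R^A$ and has Gaussian tails. It satisfies $\nabla U=H(\nu x/\sigma^2-\mathbb E[O\mid x])$, so $\mathbb E|\nabla U|^2\le Ca$. Let $f_L$ be $f$ clipped to $[-L,L]$. Then
$$\mathbb E[f_L(x_k)\,\partial_kR_k]=\mathbb E\big[R_k\{f_L(x_k)\,\partial_kU-f_L'(x_k)\}\big].$$
By Cauchy–Schwarz and (15), the absolute values of these terms sum to at most $(L+1)\,o(a)$. Since $|\partial_kR_k|\le4$ and $|f-f_L|\le f^2/L$, clipping changes the sum by at most $Ca/L$. Letting $L\to\infty$ slowly gives
$$\sum_k|\mathbb E[f(x_k)\,\partial_kR_k]|=o(a).$$

Lemma B.2 and the boundedness of $m'''$ also give $\sum_k|\mathbb E\,m''(x_k)-M|=o(a)$. Hence (16) implies $\|\mathbb E[s\,\partial_sq_s]-M\mathbf 1\|_1=o(a)$. Integrate against $ds/s$ over $[s_0,1]$ and use (13). ∎

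We now turn to the design. If $W$ is an $n\times k$ standard Gaussian matrix with $k\le n$, then
$$\|W^\top W/n-I\|\le C\sqrt{k/n}\tag{17}$$
with probability at least $1-2e^{-k}$ (Vershynin, 2018, Theorem 4.6.1). When $k=o(n)$, the same bound holds after normalizing the columns.

Put $\alpha=\sqrt{d/n}$ and fix $\delta\in(0,1/4)$. Take fixed disjoint sets $A_1,F_0\subset\{2,\dots,d\}$ of sizes $\lfloor\delta d\rfloor$ and $\ell=\lfloor d/2\rfloor$. With $A=A_1$ in Lemma B.1, let $(H,w)$ correspond to $F=\{1\}$, and let $(H',w')$ correspond to $F=\{1\}\cup F_0$. For a subset of $A_1$, the corresponding matrices and vectors are the restrictions of these. Set $s_0^2=1-\ell/n$.

**Lemma B.4.** *With probability tending to one, $\rho\le C\alpha$ and*
$$\|H-I\|\le C\sqrt\delta\,\alpha,\qquad\|H'-s_0^2H\|\le C\sqrt\delta\,\alpha^2,\qquad|w'-w|\le C\alpha\sqrt{\delta d/n},$$
*and the set $A_0=\{k\in A_1:1\le\sqrt n\,w_k\le2\}$ has at least $\delta d/10$ elements. The constant $C$ does not depend on $\delta$.*

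*Proof.* The bounds on $\rho$ and $H$ follow from (17), since the eigenvalues of a Schur complement lie between the extreme eigenvalues of the parent matrix.

Write $\Pi_F$ for projection onto the span of $X_F$. Then $H-H'=X_{A_1}^\top\Pi X_{A_1}$, where $\Pi=\Pi_{\{1\}\cup F_0}-\Pi_{\{1\}}$ has rank $\ell$ and is independent of $X_{A_1}$. Represent $X_{A_1}$ as a normalized Gaussian matrix. Apply (17) within the range of $\Pi$, and again to control the column norms. This gives $\|H-H'-(\ell/n)I\|\le C\sqrt\delta\,\ell/n$. Combining this with the bound on $H-I$ proves the bound on $H'$.

Let $\tilde X_1=(I-\Pi_{F_0})X_1$ and $v=\tilde X_1/|\tilde X_1|^2-X_1$. Then $w_k'-w_k=v^\top X_k$, and
$$|v|^2=\frac{|\Pi_{F_0}X_1|^2}{1-|\Pi_{F_0}X_1|^2}=\frac\ell n\{1+o_P(1)\}.$$
Since $v$ is independent of $X_{A_1}$, the law of large numbers gives $|w'-w|^2=|v|^2(|A_1|/n)\{1+o_P(1)\}$.

Finally, the variables $\sqrt n\,w_k=\sqrt n\,X_1^\top X_k$ are independent, identically distributed and asymptotically standard normal. The last claim follows from $\Phi(2)-\Phi(1)>1/10$. ∎

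*Proof of Theorems 2 and 3.* The upper bounds follow from (4). For the lower bounds, work on the event of Lemma B.4 and take arbitrary barriers. Write $\varepsilon=\operatorname{Bias}(b_1,\dots,b_d)/\sigma^2$ and $N_k=N(b_k)$. The constants $C,C_1$ below depend on neither $\delta$ nor the barriers.

*Step 1: few barriers can have a large univariate bias.* We claim that, for a suitable $C_1$ and all large $n$,
$$\#\{k\in A_0:N_k\ge t\}\le8\varepsilon\sqrt n/t\qquad\text{for every }t\ge C_1\sqrt\delta\,\alpha.\tag{18}$$
Consider the indices $k\in A_0$ with $t\le N_k<2t$. For each, choose $\vartheta_k\in[-1,1]$ with $|\gamma_{b_k}(\vartheta_k)|=N_k$. On a set $A$ containing at least half of these indices, the numbers $\gamma_{b_k}(\vartheta_k)$ have a common sign. Restrict to $A$ and compare $H$ with $I$. Lemmas B.1 and B.2 give
$$\varepsilon\ge|w^\top g(H,\vartheta)|\ge\frac{|A|}{\sqrt n}\{t-C\sqrt\delta\,\alpha(1+2t)\}\ge\frac{|A|\,t}{2\sqrt n}.$$
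There are thus at most $4\varepsilon\sqrt n/t$ such indices. Summing over $t,2t,4t,\dots$ proves (18).

For a fixed common barrier $b\ne b_*$, take $\delta=1/5$ and $t=N(b)>0$. Then (18) gives $d/50\le8\varepsilon\sqrt n/N(b)$, which proves Theorem 2.

*Step 2: the remaining barriers cannot serve both scales.* For Theorem 3 we may assume $\varepsilon\le d^2/n^{3/2}=d\alpha^2/\sqrt n$. At $t=C_1\sqrt\delta\,\alpha$, the right side of (18) is then $o(d)$. Hence
$$A=\{k\in A_0:N_k<C_1\sqrt\delta\,\alpha\}$$
has $a\ge\delta d/20$ elements. Restrict all matrices and vectors to $A$. Then
$$|w|\le2\sqrt{a/n},\qquad|w'-w|\le C\alpha\sqrt{a/n}.$$
For large $n$ we have $\alpha\le\sqrt\delta$, and so $\|H'-I\|\le C\sqrt\delta\,\alpha$. Lemma B.2 and the definition of $A$ give
$$|g(H',0)|\le C\sqrt\delta\,\alpha\sqrt a,\qquad|g(H',0)-g(s_0^2H,0)|\le C\sqrt\delta\,\alpha^2\sqrt a.$$
By Lemma B.1, both $|w^\top g(H,0)|$ and $|w'^\top g(H',0)|$ are at most $\varepsilon$. Combining these estimates,
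$$w^\top\{s_0\,g(s_0^2H,0)-g(H,0)\}\le2\varepsilon+C\sqrt\delta\,\alpha^2a/\sqrt n.\tag{19}$$

On the other hand, $\log(1/s_0)=\{1/4+o(1)\}\alpha^2$, and $1\le\sqrt n\,w_k\le2$ on $A$. By Lemma B.3, the left side of (19) is at least
$$\{M/4-o(1)\}\,\alpha^2a/\sqrt n.$$
The $o(1)$ is uniform over the barriers and designs under consideration, because Lemma B.3 applies to every sequence of them. Choose $\delta$, depending only on $\sigma$, so that $C\sqrt\delta\le M/8$. For large $n$,
$$\varepsilon\ge\frac M{20}\,\frac{\alpha^2a}{\sqrt n}\ge\frac{M\delta}{400}\,\frac{d^2}{n^{3/2}}.\qquad∎$$

*Proof of Corollary 3.1.* By (9), $\widehat\theta_1$ is Lipschitz in $x$ with a constant free of the barriers. By (6), its variance is at most $C$. Choose $\theta$ whose absolute bias is at least half the lower bound in Theorem 3 or Theorem 2, and apply Chebyshev's inequality. The coverage statements follow because the standard errors are bounded. ∎

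## Appendix C. Proofs for typical selection

Here $\Gamma=X^\top X$ and $\alpha=\sqrt{p/n}$. The procedures are equivariant under changes of column signs, so we arrange that $\Gamma_{1k}\ge0$ for all $k$. By (17) and the law of large numbers,
$$\|\Gamma-I\|\le C\alpha,\qquad\sum_{k\ge2}\Gamma_{1k}\ge c\,p/\sqrt n=c\,\alpha\sqrt p.$$
These and the inequalities below hold with probability tending to one.

*Proof of Theorem 4.* If $b\ne b_*$, choose $\vartheta\in[-1,1]$ with $\gamma_b(\vartheta)\ne0$. Otherwise take $\vartheta=0$. Write $X^\top(y-X\beta)=\sigma\Gamma^{1/2}\xi$ and $\omega=\Gamma^{1/2}\zeta$, where $\xi,\zeta$ are independent standard Gaussian vectors, independent of $X$. Put $x^0=\beta-\lambda\mathbf 1+\sigma\xi$.

*Step 1: comparison with an orthogonal design.* The LASSO solution $\hat o$ is obtained by soft thresholding, at level $\lambda$, the vector
$$\hat v=\hat o+\Gamma(\beta-\hat o)+\Gamma^{1/2}(\sigma\xi+\zeta).$$
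Since $\|\hat v-\hat o\|_\infty\le\lambda$, we have $|\beta-\hat o|\le C\lambda\sqrt p$. Therefore
$$|\hat v-\lambda\mathbf 1-x^0-\zeta|\le C\alpha\lambda\sqrt p=o(\sqrt p).\tag{20}$$
As $x_1^0=\sqrt p+O_P(1)$, variable 1 is selected with a positive sign.

Let $E_+$ and $E_-$ contain the other variables selected with positive and negative signs. The variables $x_k^0+\zeta_k$, $k\ge2$, are independent with a common bounded density. Thus (20) shows that $E_+$ differs from $\{k\ge2:x_k^0+\zeta_k>0\}$ in $o_P(p)$ indices. Also $|\hat v-\lambda\mathbf 1|\le C\sqrt p$, which gives $|E_-|\le Cp/\lambda^2=o(p)$ and $|O|\le C\sqrt p$.

Reverse the signs in $E_-$, as in Section 3.1, and use $x=O-G^{-1}\omega_E$. We obtain
$$|x|\le C\sqrt p,\qquad\sum_{k\in E_+\cup\{1\}}(x_k-x_k^0)^2=o_P(p).$$
By (10) and (12), both $|\bar u-x|$ and $|u^*-x|$ are at most $C\alpha\sqrt p$. In particular, $\bar u_1$ and $u_1^*$ tend to infinity, so $\psi_b(\bar u_1)-\psi_b(u_1^*)=-\Delta_1^\top(\bar o-o^*)+o_P(1)$. Equation (12) now yields
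$$|\bar o_1-o_1^*+\Delta_1^\top r|\le C(1+\alpha^2|r|).\tag{21}$$

*Step 2: the case $b\ne b_*$.* The function $m-\psi_b$ is bounded and Lipschitz, and $|e|\le C\alpha^2\sqrt p$. Step 1 and Cauchy–Schwarz give
$$\Delta_1^\top r=\sum_{k\ge2}\Gamma_{1k}\,(m-\psi_b)(x_k^0)\,1(x_k^0+\zeta_k>0)+o_P(\alpha\sqrt p).$$
Given $X$, the sum has mean $\Phi(\vartheta/\sqrt\nu)\gamma_b(\vartheta)\sum_{k\ge2}\Gamma_{1k}$ and variance at most $C\alpha^2$. Since $|r|\le C\sqrt p$, (21) implies $|\bar o_1-o_1^*|\ge c\,p/\sqrt n$.

*Step 3: the case $b=b_*$.* Now $r=e$, with $0\le e_k\le C\alpha^2$. The indices in $E_-$ contribute $o(\alpha^3\sqrt p)$ to $\Delta_1^\top e$. Since $|E_+|=p/2+o_P(p)$ and $|\bar u|^2\le Cp$, there is a constant $L$ such that $K=\{k\in E_+:|\bar u_k|\le L\}$ has at least $p/4$ elements. On $[-L,L]$, both $m'$ and $m''$ are bounded away from zero. By (11),
$$\Delta_1^\top e\ge c\sum_{k,l\in K,\ k\ne l}\Gamma_{1k}\Gamma_{kl}^2-o(\alpha^3\sqrt p).$$
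The variables $\sqrt n\,|\Gamma_{kl}|$, $k<l$, are pairwise independent and asymptotically half-normal. With $h=1/100$, at most $\{2h+o_P(1)\}p^2$ ordered pairs $(k,l)$ therefore have $\Gamma_{1k}\le h/\sqrt n$ or $|\Gamma_{kl}|\le h/\sqrt n$. At least $p^2/32$ pairs in $K$ remain, so $\Delta_1^\top e\ge c\,p^2/n^{3/2}=c\,\alpha^3\sqrt p$. Since $|e|\le C\alpha^2\sqrt p$, (21) gives $|\bar o_1-o_1^*|\ge c\,p^2/n^{3/2}$.

In both cases $|\bar o_1-o_1^*|\to\infty$ in probability. By (8),
$$\widehat\theta_1-\theta_1=Z_1+\sigma^2(O_1-\bar o_1)+\sigma^2(\bar o_1-o_1^*).$$
By (6) and (7), the first two terms have uniformly bounded second moments given $X$ and the conditioning information. The standard error is bounded, so $|T_1|\to\infty$ in probability. ∎

*Proof of Proposition 4.1.* Constants may also depend on $\eta$. Set
$$Q=\Gamma+\epsilon I,\qquad t=\log n,\qquad\mu=(\sqrt p,t,\dots,t)^\top,\qquad\beta=\Gamma^{-1}(Q\mu+\lambda\mathbf 1).$$
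Let $x=Q^{-1}(X^\top y-\lambda\mathbf 1)$. Given $X$, both $x$ and $x+Q^{-1}\omega$ are Gaussian with mean $\mu$ and bounded coordinate variances. Their coordinates are therefore all within $t/2$ of those of $\mu$. In particular $x+Q^{-1}\omega$ is positive and satisfies the K.K.T. conditions. All variables are selected, and the unadjusted interval coincides with the full-model interval.

On this event, PT's matrices are $\bar\Sigma^{-1}=Q^2/\eta^2$, $A=Q^{-1}\Gamma$, $\Sigma=\sigma^2\Gamma^{-1}$, $J=I$ and $k=0$. Their estimate is
$$\Gamma^{-1}X^\top y+\sigma^2Q^{-1}v,\qquad v=\nabla\mathcal B(o^*)=\bar\Sigma^{-1}(x-o^*).$$
Its reported covariance is at most $\sigma^2\Gamma^{-1}+\sigma^4\eta^{-2}I$.

Since $b'(o)=-1/\{o(1+o)\}$, monotonicity gives
$$|o^*-x|+|v|\le C|\nabla\mathcal B(x)|\le C\sqrt p/t^2.$$
Hence $o_1^*\to\infty$ and $v_1\to0$. Every $v_k$ is negative. All but $o(p)$ indices satisfy $o_k^*\le2t$, and for these $-v_k\ge c/t^2$. Expanding $Q^{-1}$ around $(1+\epsilon)^{-1}I$,
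$$(Q^{-1}v)_1\ge\frac{v_1}{1+\epsilon}+\frac{\sum_{k\ge2}\Gamma_{1k}|v_k|}{(1+\epsilon)^2}-C\alpha^2|v|\ge\frac{c\,p}{\sqrt n\log^2n}-o(1).$$
This diverges, while the least squares error in the first coordinate is $O_P(1)$. ∎
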